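\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{appendix}
\usepackage[breaklinks,colorlinks]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Disk}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Lip}{\operatorname{Lip}}
\allowdisplaybreaks

\title{The Price of Faithful Smoothing: Worst-Case Limits of\\ Moreau-Type Interpretations of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MoreauGrad explains a classifier's score by the gradient of its Moreau envelope. For a $1$-Lipschitz, $\lambda$-weakly convex score on $\R^d$, the envelope can be tuned to have error at most $\epsilon$ and an $O(\lambda+1/\epsilon)$-Lipschitz gradient. It is also faithful: its gradient is a subgradient of the score at a nearby input. We show that, in the worst case, no faithful envelope improves this robustness by more than a constant factor, for large $d$, small $\epsilon$ and every $\lambda\le 2^{cd}/\epsilon$, where $c>0$ is an absolute constant. No limit is placed on computation. The proof constructs a score whose gradient is bounded away from zero, but whose substantially smoother uniform approximations all have nearly stationary points. Without weak convexity, we obtain ReLU networks of size $\mathrm{poly}(d,\log(1/\epsilon))$ for which every faithful envelope has gradient Lipschitz constant at least $2^{cd}/\epsilon$, although $O(1/\epsilon)$ suffices when faithfulness is dropped. For these networks, continuous interpretations that lower the score by $3\epsilon$ with a step of length $O(\epsilon)$ exist on the unit ball, but all of them have a Lipschitz constant doubly exponential in $d$.
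\end{abstract}

\section{Introduction}

Saliency maps are a common way to inspect the decisions of a neural network. The simplest one is the input gradient of the prediction score \cite{simonyan}, which small perturbations can change drastically \cite{ghorbani,dombrowski}. A standard remedy is to replace the score with a smoother function and display that function's gradient. SmoothGrad \cite{smilkov} does so by Gaussian convolution, and Dombrowski et al.\ \cite{dombrowski} do so by softening the activations.

Smoothing can misrepresent the model. An average of gradients need not resemble any of them, and it can vanish where all of them are large. MoreauGrad, proposed by Zhang and Farnia \cite{zhang}, avoids this problem. For a weakly convex score, their Theorem~1 shows that the gradient of the Moreau envelope has three properties at once. It is an actual gradient of the score at a nearby input, it is proportional to a step that lowers the score, and it is Lipschitz.

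The Lipschitz constant, however, grows linearly with the weak-convexity parameter $\lambda$, which is typically infinite for a ReLU network. One might expect a better envelope to remove this dependence. Indeed, applying the Moreau construction twice gives the Lasry--Lions envelope \cite{lasry}, which approximates every $1$-Lipschitz function within $\epsilon$ and has an $O(1/\epsilon)$-Lipschitz gradient in every dimension. Is there a comparably smooth envelope that also keeps the faithfulness of MoreauGrad?

In this paper, we show that there is not. The dependence on $\lambda$ is unavoidable even when $\lambda\epsilon$ is exponentially large in the dimension. The obstruction is topological, so it applies to methods that know the model completely and have unlimited time. Our contributions are as follows. They concern $1$-Lipschitz scores in a sufficiently large dimension $d$, with $\epsilon$ sufficiently small and $c,C$ absolute constants.

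\begin{itemize}[leftmargin=*]
\item Constructing, for $C\le\lambda\epsilon\le2^{cd}$, a $\lambda$-smooth score with gradient norm at least a constant, such that every $K$-smooth $\epsilon$-approximation on $\R^d$ has a point of gradient norm $O(\sqrt{K/\lambda})$ (Theorem~\ref{thm:smooth})
\item Determining the optimal worst-case robustness of faithful envelopes to be $\Theta(\lambda+1/\epsilon)$ for $\lambda\epsilon\le 2^{cd}$, which MoreauGrad attains (Corollary~\ref{cor:minimax})
\item Proving that, for $C\le\lambda\epsilon\le2^{cd}$ and $\lambda$-weakly convex scores with slope at least a small constant, lowering the score by $\epsilon$ with steps of length $O(\epsilon)$ has optimal worst-case Lipschitz constant $e^{\Theta(\lambda\epsilon)}$ (Theorem~\ref{thm:descent})
\item Realizing the resulting exponential and doubly exponential lower bounds with ReLU networks of polynomial size (Theorem~\ref{thm:relu})
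\end{itemize}

\section{Related Work}

\noindent\textbf{Robust Interpretation.}
Robustness guarantees for smoothed saliency maps appear in \cite{levine,wang,zhang}. On the negative side, Fokkema et al.\ \cite{fokkema} show that an attribution which always points toward an improved score cannot in general be continuous. A typical example is $x^2$ near its critical point. Our scores have no critical or nearly critical points, and continuous attributions of this kind exist for them. The failure we find is quantitative.

\noindent\textbf{Limits of Smoothing.}
The fact that a nearly stationary point of the Moreau envelope lies close to a nearly stationary point of the function is central to weakly convex optimization \cite{davis}. For general Lipschitz functions, Kornowski and Shamir \cite{ks} prove that approaching a nearly stationary point takes exponentially many queries. They also prove that query-efficient, local, translation-invariant smoothers lose a factor $\widetilde\Omega(\sqrt d)$ in smoothness. Deterministic smoothers face further query barriers \cite{jordan,kornowski}. These results bound the cost of evaluating a smooth approximation, whereas we show that the desired approximation does not exist. Qualitative approximation with convergence of gradient graphs is always possible \cite{czarnecki}. We are not aware of an earlier lower bound on its smoothness beyond the elementary $\Omega(1/\epsilon)$.

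\noindent\textbf{Sources of the Construction.}
We build on several known ideas. A narrow descending channel without nearly stationary points appears in \cite{ks}. Hyperbolic automorphisms of the torus are a classical source of short loops with exponentially large filling area \cite{bridson}. Error-correcting codes are used in \cite{rubinstein} to fit an exponentially long path into a bounded Euclidean region. Our conversion to ReLU networks adapts bit extraction at shifted inputs, used in \cite{fearnley} to approximate values, so that it also controls subgradients. The main new step is to place a loop of exponential filling area in a sublevel set while keeping the gradient bounded away from zero and the curvature only logarithmic in that area.

\section{Preliminaries}

This section fixes the notation and recalls the guarantees of MoreauGrad.

\subsection{Notation and Definitions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\Ball_R$ for the closed ball of radius $R$ about the origin of $\R^d$, and $\Disk\subset\mathbb C$ for the closed unit disk. The Clarke subdifferential \cite{clarke} of $f$ is $\partial f$. A function is \emph{$K$-smooth} on a set if it is $C^1$ near that set and its gradient is $K$-Lipschitz on it. It is \emph{$\lambda$-weakly convex} if adding $\frac\lambda2\|x\|^2$ makes it convex. Every $\lambda$-smooth function on $\R^d$ is $\lambda$-weakly convex.

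The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences. The absolute constants $c_0,c_1,\eta,L$ are fixed once introduced.

\subsection{MoreauGrad}
Let $f:\R^d\to\R$ be a $1$-Lipschitz, $\lambda$-weakly convex score, and let $0<\rho\le\frac1{2\lambda}$. The Moreau envelope is
\[
f^\rho(x)=\min_{x'}\; f(x')+\frac1{2\rho}\|x'-x\|^2 ,
\]
and MoreauGrad is $\nabla f^\rho$. We use the following standard facts \cite{davis,zhang}. The minimizer $P_\rho(x)$ is unique, and
\begin{equation}\label{eq:moreau}
\nabla f^\rho(x)=\frac{x-P_\rho(x)}\rho\in\partial f(P_\rho(x)),\qquad
\Lip(\nabla f^\rho)\le\frac1\rho,\qquad \Lip(P_\rho)\le2 .
\end{equation}
In particular, $\|P_\rho(x)-x\|\le\rho$ and $0\le f-f^\rho\le\rho$.

\section{Optimal Robustness of Faithful Envelopes}

We first isolate the property of the Moreau envelope that a replacement should keep.

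\begin{definition}
A $C^1$ function $g$ is an \emph{$(\epsilon,\theta)$-faithful envelope} of $f$ if, for every $x\in\Ball_1$, we have $|g(x)-f(x)|\le\epsilon$ and
\[
\|\nabla g(x)-p\|\le\theta\quad\text{for some } p\in\partial f(x') \text{ with } \|x'-x\|\le\epsilon .
\]
We denote by $\mathcal K_{\epsilon,\theta}(f)$ the infimum of the numbers $K$ for which some such $g$ is $K$-smooth on $\Ball_1$.
\end{definition}

All our lower bounds come from one family of scores. Each contains a small disk that cannot be pushed to a slightly lower score, with its boundary held fixed, unless it is stretched exponentially.

\begin{prop}\label{prop:hard}
There is an absolute constant $c_0>0$ with the following property. For $d\ge C$ and $\lambda,\epsilon>0$ with $8\le\lambda\epsilon\le2^{cd}$, there is a $C^2$ function $f=f_{\lambda,\epsilon}$ on $\R^d$ satisfying
\[
c_0\le\|\nabla f\|\le\tfrac12,\qquad \|\nabla^2f\|\le\lambda
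\]
everywhere. Moreover, for every $b\ge\epsilon$ there is a $Cb$-Lipschitz map $X:\Disk\to\R^d$ with $X(0)=0$ such that:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $\bigl|f(X(\zeta))+b|\zeta|\bigr|\le\epsilon/4$ for all $\zeta\in\Disk$, and $f(-X(1))\le-2b$.
\item Every Lipschitz map $Y:\Disk\to\{f\le-\epsilon/4\}$ that equals $X$ on the unit circle has $\Lip(Y)\ge c\,\epsilon\, e^{c\lambda\epsilon}$.
\end{enumerate}
\end{prop}
\begin{proof}
The construction is given in Appendix~\ref{app:hard}.
\end{proof}

The sublevel set in part 2 consists roughly of a half-space with long tubes attached. Each tube has a torus as its cross-section, and this torus undergoes the Fibonacci automorphism about $\lambda\epsilon$ times along the tube. A short loop at the far end therefore winds exponentially many times at the near end, which is the only place where it can be contracted.

If a much smoother approximation had no small gradients, its gradient flow would push the disk down with too little stretching. This gives the main theorem.

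\begin{thm}\label{thm:smooth}
Let $d\ge C$, $C\le\lambda\epsilon\le2^{cd}$ and $R\ge C\epsilon$. If $g$ is $K$-smooth on $\Ball_R$ and $|g-f_{\lambda,\epsilon}|\le\epsilon$ on $\Ball_R$, then
\[
\min_{x\in\Ball_R}\|\nabla g(x)\|\;\le\; C\Bigl(\sqrt{K/\lambda}+\frac\epsilon R\Bigr).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

For an approximation on all of $\R^d$, letting $R\to\infty$ removes the second term. Thus a large reduction in curvature produces an almost blank saliency map somewhere, although the score has gradient norm at least $c_0$ at every input. In optimization terms, the smoothed problem acquires spurious approximate stationary points.

\begin{cor}\label{cor:minimax}
Let $d\ge C$, $0<\epsilon\le c$ and $0\le\theta\le c$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For $0<\lambda\le2^{cd}/\epsilon$, the supremum over $1$-Lipschitz, $\lambda$-weakly convex scores satisfies
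\[
c\max\{\lambda,1/\epsilon\}\;\le\;\sup_f\mathcal K_{\epsilon,\theta}(f)\;\le\;2\max\{\lambda,1/\epsilon\}.
\]
The upper bound is achieved by MoreauGrad with $\rho=\min\{\epsilon,\frac1{2\lambda}\}$.
\item The supremum over all $1$-Lipschitz scores is at least $2^{cd}/\epsilon$. It is finite if $\theta>0$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

So a MoreauGrad-type guarantee with tolerance $\theta>0$ does extend to all Lipschitz scores, but only with a constant at least exponential in the dimension.

\section{Descent Interpretations and ReLU Networks}

An interpretation need not be the gradient of an envelope. Sparse MoreauGrad \cite{zhang}, for example, is defined through a displacement of the input, as are counterfactual explanations. The next definition only asks that the displacement lower the score.

\begin{definition}
An \emph{$(r,\epsilon)$-descent interpretation} of $f$ on a set $\mathcal X$ is a map $G:\mathcal X\to\R^d$ such that
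\[
\|G(x)\|\le r\quad\text{and}\quad f(x-G(x))\le f(x)-\epsilon\qquad\text{for all }x\in\mathcal X.
\]
No regularity of $G$ is assumed.
\end{definition}

Repeating the MoreauGrad step gives such a map, but the bound on its Lipschitz constant doubles with each repetition. The following theorem shows that exponential growth is necessary for every method.

\begin{thm}\label{thm:descent}
Let $\lambda,\epsilon>0$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Suppose $f$ is $1$-Lipschitz and $\lambda$-weakly convex, and all its subgradients have norm at least $\sigma>0$. Then $f$ has a $(2\epsilon/\sigma^2,\epsilon)$-descent interpretation on $\R^d$ with Lipschitz constant at most $1+2^{\lceil4\lambda\epsilon/\sigma^2\rceil}$.
\item Let $d\ge C$, $C\le\lambda\epsilon\le2^{cd}$ and $\epsilon\le r\le\lambda\epsilon^2$. For every $(r,\epsilon)$-descent interpretation $G$ of $f_{\lambda,\epsilon}$ on $\Ball_{Cr}$, there are $x,x'\in\Ball_{Cr}$ with
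\[
\|x-x'\|\le\epsilon\, e^{-c\lambda\epsilon},\qquad \|G(x)-G(x')\|>\epsilon/2 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

For $\sigma=c_0$ and $r=2\epsilon/c_0^2$, the two parts match up to the constant in the exponent. If $G$ is $r$ times a unit-norm saliency map, then for this $r$ part 2 gives a constant change in the normalized distance used to measure robustness in \cite{zhang}.

Finally, although the tubes in Proposition~\ref{prop:hard} can be exponentially long, the score has a short description. We define the \emph{size} of a feedforward ReLU network as the number of bits needed to write its architecture and its rational weights in binary.

\begin{thm}\label{thm:relu}
Let $d\ge C$, let $\epsilon\le c$ be a power of two, and put $r=8\epsilon/c_0^2$. There is a $1$-Lipschitz ReLU network $\widetilde f:\R^d\to\R$ of size $\mathrm{poly}(d,\log(1/\epsilon))$, whose subgradients on $\Ball_2$ all have norm at least $c_0/2$, such that:
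\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $\mathcal K_{\epsilon,\theta}(\widetilde f)\ge2^{cd}/\epsilon$ for every $0\le\theta\le c$.
\item A continuous $(r,3\epsilon)$-descent interpretation of $\widetilde f$ on $\Ball_1$ exists. For every $(r,3\epsilon)$-descent interpretation $G$ on $\Ball_1$, there are $x,x'\in\Ball_1$ with
\[
\|x-x'\|\le\epsilon\exp(-2^{cd}),\qquad\|G(x)-G(x')\|>\epsilon .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:relu}.
\end{proof}

A ReLU network of size $N$ is $2^{\mathrm{poly}(N)}$-Lipschitz. Hence any ReLU network that outputs the descent interpretation in part 2 has size $2^{\Omega(d)}$. For fixed $\epsilon$, the network it explains has size polynomial in $d$.

\section{Conclusion}

We showed that, for $\lambda\epsilon\le 2^{cd}$, MoreauGrad has the best worst-case robustness of any faithful envelope, up to a constant factor. Removing weak convexity costs at least an exponential factor for faithful envelopes and at least a doubly exponential factor for descent interpretations, even on polynomial-size ReLU networks. These results concern constructed scores and worst-case inputs. They do not describe typical inputs of trained models, and they do not exclude randomized interpretations that are stable only in distribution. Two questions remain open. The finite upper bound in Corollary~\ref{cor:minimax} is not explicit, so the exact growth in $d$ is unknown. We also do not know the best robustness of a map that stays close to nearby true gradients but is required neither to be the gradient of an envelope nor to lower the score.

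\begin{thebibliography}{99}
\bibitem{simonyan} K.~Simonyan, A.~Vedaldi, and A.~Zisserman. Deep inside convolutional networks: Visualising image classification models and saliency maps. arXiv:1312.6034, 2013.
\bibitem{ghorbani} A.~Ghorbani, A.~Abid, and J.~Zou. Interpretation of neural networks is fragile. In \emph{AAAI}, 2019.
\bibitem{dombrowski} A.-K. Dombrowski, M.~Alber, C.~Anders, M.~Ackermann, K.-R. M\"uller, and P.~Kessel. Explanations can be manipulated and geometry is to blame. In \emph{NeurIPS}, 2019.
\bibitem{smilkov} D.~Smilkov, N.~Thorat, B.~Kim, F.~Vi\'egas, and M.~Wattenberg. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.
\bibitem{zhang} J.~Zhang and F.~Farnia. MoreauGrad: Sparse and robust interpretation of neural networks via Moreau envelope. arXiv:2302.05294, 2023.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55, 1986.
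\bibitem{levine} A.~Levine, S.~Singla, and S.~Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
\bibitem{wang} Z.~Wang, H.~Wang, S.~Ramkumar, M.~Fredrikson, P.~Mardziel, and A.~Datta. Smoothed geometry for robust attribution. arXiv:2006.06643, 2020.
\bibitem{fokkema} H.~Fokkema, R.~de~Heide, and T.~van Erven. Attribution-based explanations that provide recourse cannot be robust. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem{davis} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.
\bibitem{ks} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{jordan} M.~Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.
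\bibitem{kornowski} G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
\bibitem{czarnecki} M.-O. Czarnecki and L.~Rifford. Approximation and regularization of Lipschitz functions: convergence of the gradients. \emph{Transactions of the AMS}, 358, 2006.
\bibitem{bridson} M.~Bridson and S.~Gersten. The optimal isoperimetric inequality for torus bundles over the circle. \emph{Quarterly Journal of Mathematics}, 47, 1996.
\bibitem{rubinstein} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem{fearnley} J.~Fearnley, P.~Goldberg, A.~Hollender, and R.~Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. In \emph{STOC}, 2021.
\bibitem{clarke} F.~Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{spielman} D.~Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.
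\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\end{thebibliography}

\begin{appendices}
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:hard}}\label{app:hard}

Put $m=\lfloor\lambda\epsilon/8\rfloor\ge1$. We construct a function $F$ of bounded curvature and rescale it at the end. No constant below depends on $m$ or $d$.

\paragraph{Step 1: a twisted tube.}
There is $c_1>0$ such that, for all large $n$, some binary code of length $n$ has at least $2^{c_1n}$ words and minimum distance at least $c_1n$, and can be encoded and decoded from $c_1n$ errors in polynomial time \cite{spielman}. Take $n=\lfloor(d-10)/4\rfloor$. Since $m\le2^{cd}$, the first $m+19$ codewords give unit vectors
\[
u_j\in\{\pm n^{-1/2}\}^n\quad(-9\le j\le m+9),\qquad \|u_i-u_j\|\ge2\sqrt{c_1}\quad(i\ne j).
\]
Define
\[
\T=\{(w_j)_{j\in\mathbb Z}:\ w_j\in\mathbb C,\ |w_j|=1,\ w_{j-1}=w_jw_{j+1}\}.
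\]
Any consecutive pair $(w_j,w_{j+1})$ can be chosen freely and determines the sequence, so $\T$ is a two-dimensional torus.

Choose four disjoint coordinate blocks of $\R^{d-2}$, each identified with $\R^n\times\mathbb C$. Let $E_j$ be the inclusion of block $j\bmod4$. With the $C^3$ function $\beta(t)=(1-t^2/4)_+^4$, set
\[
\kappa(t,w)=\sum_j\beta(t-j)\,E_j(u_j,w_j),\qquad t\in[-8,m+8],\ w\in\T .
\]
Each block contains at most one nonzero term, and $\|\kappa\|\le3$. For $|t-j|\le3$, write $\kappa_j(t,\psi_1,\psi_2)$ for $\kappa(t,w)$ in the chart $w_j=e^{\mathrm i\psi_1}$, $w_{j+1}=e^{\mathrm i\psi_2}$. Only the $w_i$ with $|i-j|\le5$ occur, and these are monomials with bounded integer exponents in $w_j,w_{j+1}$. Thus the derivatives of $\kappa_j$ up to order three are bounded by $C$.

We claim that if $t\in[-7,m+7]$, $j=\lfloor t\rfloor$ and $\delta:=\|\kappa(t,w)-\kappa(t',w')\|\le c$, then
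\begin{equation}\label{eq:inverse}
|t-t'|+|w_j-w'_j|+|w_{j+1}-w'_{j+1}|\le C\delta .
\end{equation}
Let $i\in\{j,j+1\}$, so that $\beta(t-i)>0.3$. The block of $\kappa(t',w')$ with index $i\bmod 4$ has the form $\beta(t'-i')(u_{i'},w'_{i'})$. Comparing norms gives $|\beta(t-i)-\beta(t'-i')|\le\delta$, and hence $\|(u_i,w_i)-(u_{i'},w'_{i'})\|\le C\delta$. Separation of the codewords forces $i'=i$, and this also bounds $|w_i-w_i'|$. The identity
\[
\beta(t-j-1)^{1/4}-\beta(t-j)^{1/4}=\tfrac14(2t-2j-1)
\]
now holds for both $t$ and $t'$. The fourth root is Lipschitz on $[0.2,1]$, so $|t-t'|\le C\delta$. This proves \eqref{eq:inverse}.

Fix a sufficiently small rational $0<\eta\le\sqrt{c_1}/10$. Let $\Omega$ be the set of points at distance less than $2\eta$ from $\kappa([-4,m+4]\times\T)$.

\begin{lemma}\label{lem:tube}
Every $v\in\Omega$ has a unique nearest point $\kappa(\tau(v),w(v))$ in the image of $\kappa$. Let $D(v)$ be the squared distance to it. The functions $D$, $\tau$ and each $w_j$ are $C^2$ on $\Omega$. The first and second derivatives of $D$ and $\tau$ are bounded by $C$, as is the first derivative of $w_0$ where $0\le\tau\le1$. Moreover,
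\begin{equation}\label{eq:tube}
\langle\nabla D,\nabla\tau\rangle=0,\qquad\|\nabla D\|=2\sqrt D,\qquad\|\nabla\tau\|\ge c .
\end{equation}
\end{lemma}
\begin{proof}
Let $\|v-\kappa_j(q_0)\|<2\eta$, where $q_0=(t,\psi_1,\psi_2)$, $t\in[-4,m+4]$ and $j=\lfloor t\rfloor$. Every nearest point is within $4\eta$ of $\kappa_j(q_0)$. By \eqref{eq:inverse}, it equals $\kappa_j(q)$ for some $q$ with $\|q-q_0\|<C\eta$.

Inequality \eqref{eq:inverse} also shows that the Jacobian $J$ of $\kappa_j$ has least singular value at least $c$ at $q_0$. For small $\eta$, the same holds throughout this ball. There the Hessian of $q\mapsto\frac12\|v-\kappa_j(q)\|^2$ is $\mathcal H=J^\top J+O(\eta)$, so $cI\preceq\mathcal H\preceq CI$. The minimizer $q(v)$ is therefore unique, and it solves $J^\top(\kappa_j(q)-v)=0$.

By the implicit function theorem, $q(v)$ is $C^2$ and $q'(v)=\mathcal H^{-1}J^\top$. This formula and its derivative are bounded by $C$, because $\kappa_j$ has three bounded derivatives. We have $\nabla D=2(v-\kappa_j(q))$, which is orthogonal to the range of $J$, and $\nabla\tau=J\mathcal H^{-1}e_1$. This gives \eqref{eq:tube} and the bounds on $D$ and $\tau$. Every $w_i$ is a monomial in $w_j,w_{j+1}$. If $0\le\tau\le1$, then $|j|\le2$, so the exponents for $w_0$ are bounded.
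\end{proof}

\paragraph{Step 2: the function.}
Let $S(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $S$ is $C^2$, and $0<S'\le2$ on $(0,1)$. Also,
\begin{equation}\label{eq:step}
\tfrac13\le S(t)\le\tfrac23\quad\Longrightarrow\quad \tfrac14\le t\le\tfrac34\quad\Longrightarrow\quad S'(t)\ge1 .
\end{equation}
Define a gentle step $B_0(\xi)=3S(1+\xi/12)$, which satisfies $B_0'\le\frac12$, and a steep step $B_1(\xi)=3S(\xi-1)$. Set
\begin{align*}
A(D,\tau)&=S(2-D/\eta^2)\,S(\tau+3)\,S(m+2-\tau),\\
B(\tau,\xi)&=\bigl(1-S(\tau+2)\bigr)B_0(\xi)+S(\tau+2)B_1(\xi),\\
H(D,\tau,\xi)&=A(D,\tau)\,B(\tau,\xi).
\end{align*}
For $x=(s,a,y)\in\R\times\R\times\R^{d-2}$, put $\alpha=\alpha(a)=\sqrt{1+a^2}$ and $v=y/\alpha$. When $v\in\Omega$, also put $\xi=(s-\tau(v))/\alpha$. Define
\begin{equation}\label{eq:F}
F(x)=\begin{cases}s-\alpha\,H\bigl(D(v),\tau(v),\xi\bigr)&\text{if }v\in\Omega,\\ s&\text{otherwise.}\end{cases}
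\end{equation}
Let $\Omega_0$ be the set of points at distance at most $\sqrt2\eta$ from $\kappa([-3,m+2]\times\T)$. This is a compact subset of $\Omega$, and $A\ne0$ implies $v\in\Omega_0$. Hence $F$ is $C^2$ on $\R^d$. Since $H\ge0$, we have $F\le s$.

\paragraph{Step 3: the gradient never becomes small.}

\begin{lemma}\label{lem:grad}
There is an absolute integer $L\ge1$ such that $c\le\|\nabla F\|\le L$ and $\|\nabla^2F\|\le L$ everywhere.
\end{lemma}
\begin{proof}
Where $v\notin\Omega_0$, the function is locally equal to $s$. For $v\in\Omega$, put $z=1/\alpha\in(0,1]$. With subscripts denoting partial derivatives of $H$, the chain rule gives
\begin{align}
\partial_sF&=1-H_\xi,\notag\\
\nabla_yF&=-H_D\nabla D-(H_\tau-zH_\xi)\nabla\tau,\label{eq:grad}\\
\partial_aF&=\frac a\alpha\bigl(\xi H_\xi-H-\langle v,\nabla_yF\rangle\bigr).\notag
\end{align}
The function $H$ and its derivatives up to order two are bounded, and $H$ is locally independent of $\xi$ outside $[-12,2]$. The quantities $v$, $z$ and $a/\alpha$ are bounded and have bounded derivatives in $x$. The same is true of $\xi$ where $\xi\in[-12,2]$. Together with Lemma~\ref{lem:tube}, this proves both upper bounds.

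Since $|a|/\alpha=\sqrt{1-z^2}$, equations \eqref{eq:tube} and \eqref{eq:grad} show that $C\|\nabla F\|\ge Q$, where
\[
Q(D,\tau,\xi,z)=|1-H_\xi|+\sqrt D\,|H_D|+|H_\tau-zH_\xi|+\sqrt{1-z^2}\,|\xi H_\xi-H| .
\]
We show that $Q$ has no zero on $[0,4\eta^2]\times\R\times\R\times[0,1]$, where the limiting value $z=0$ is included.

Suppose $Q=0$. Then $H_\xi=1$. Since $A\le1$ and $B_0'\le\frac12$, this requires $A>0$, $S(\tau+2)>0$ and $1<\xi<2$. Consequently $B_0(\xi)=3>B_1(\xi)>0$. Also $\tau>-2$, so the factor $S(\tau+3)$ is locally $1$, and
\[
H_\tau=-S(2-D/\eta^2)\,S'(m+2-\tau)\,B-A\,S'(\tau+2)\,\bigl(3-B_1(\xi)\bigr).
\]
Both terms are nonpositive. The third term of $Q$ gives $H_\tau=z\ge0$. Therefore $z=0$ and $S'(m+2-\tau)=S'(\tau+2)=0$.

Whenever $S>0$ and $S'=0$, we have $S=1$. Thus $S(m+2-\tau)=S(\tau+2)=1$. In the same way, $\sqrt D\,H_D=0$ gives $S(2-D/\eta^2)=1$. Hence $H=B_1(\xi)$ and $H_\xi=B_1'(\xi)$. The last term of $Q$ now gives $\xi=3S(\xi-1)$, so $S(\xi-1)\in(\frac13,\frac23)$. By \eqref{eq:step}, $H_\xi\ge3$, which is a contradiction.

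It remains to make the bound uniform in $m$. If $\xi\notin[-12,2]$ or $\tau\notin[-3,m+2]$, then $H_\xi=0$ and $Q\ge1$. For $\tau\in[-3,-1]$, the function $Q$ does not depend on $m$. For $\tau\in[-1,m+1]$, it depends on neither $\tau$ nor $m$. For $\tau\in[m+1,m+2]$, it depends on them only through $\tau-m$. Continuity and compactness give $Q\ge c$.
\end{proof}

\paragraph{Step 4: a loop with exponentially large fillings.}
Let $w^\psi\in\T$ be determined by $w^\psi_m=e^{\mathrm i\psi}$ and $w^\psi_{m+1}=1$. The recurrence gives $w_0^\psi=e^{\mathrm ik\psi}$, where $k$ is the $(m+1)$-st Fibonacci number. In particular, $k\ge c\,e^{2m/5}$. For $a\ge0$, define
\[
\Sigma(a,\psi)=\bigl(m+2\alpha(a),\ a,\ \alpha(a)\,\kappa(m,w^\psi)\bigr).
\]
At this point $D=0$, $\tau=m$, $\xi=2$ and $H=3$. Therefore
\begin{equation}\label{eq:loop}
F(\Sigma(a,\psi))=m-\alpha(a).
\end{equation}

\begin{lemma}\label{lem:fill}
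Let $\mu>0$ and $a\ge0$. If $Y:\Disk\to\{F\le-\mu\}$ is Lipschitz and $Y(e^{\mathrm i\psi})=\Sigma(a,\psi)$ for all $\psi$, then $\Lip(Y)\ge c\,\mu\, e^{m/5}$.
\end{lemma}
\begin{proof}
Let $W=\{F<0\}$, and consider its open subset
\[
U=\{x\in W:\ v\in\Omega,\ \tau(v)>0,\ \xi>\tfrac12\}.
\]
When $v\in\Omega$ and $\tau\ge0$, formula \eqref{eq:F} reads
\begin{equation}\label{eq:valley}
F=\tau+\alpha\bigl(\xi-AB_1(\xi)\bigr).
\end{equation}
If in addition $F<0$ and $\xi\ge\frac12$, then $AB_1(\xi)>0$, so $v\in\Omega_0$ and $\xi>1$. Since $\Omega_0$ is compact, every boundary point of $U$ lying in $W$ has $v\in\Omega$, $\xi>1$ and $\tau=0$.

Define $\Phi:W\to\Disk$ by
\[
\Phi(x)=\min\{\tau(v),1\}\,w_0(v)\quad\text{on }U,\qquad \Phi=0\quad\text{on }W\setminus U .
\]
Near a boundary point of $U$ in $W$, it equals $\max\{\tau,0\}\,w_0$. Thus $\Phi$ is locally Lipschitz on $W$, and $\Psi=\Phi\circ Y$ is Lipschitz.

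Where $0<|\Phi|<1$, we are in $U$ with $0<\tau<1$. The derivative of $v$ with respect to $x$ is at most $C/\alpha$, so Lemma~\ref{lem:tube} gives $\|\Phi'\|\le C/\alpha$ there. By \eqref{eq:valley}, $F\ge-2\alpha$ on $U$. Hence $\alpha\ge\mu/2$ on $U\cap Y(\Disk)$, and
\[
\|\Psi'\|\le C\Lip(Y)/\mu\qquad\text{almost everywhere on }\{0<|\Psi|<1\}.
\]
The rest of $\Disk$ is mapped into a set of area zero. By the area formula, $\det\Psi'=0$ almost everywhere on it. Finally, $\Psi(e^{\mathrm i\psi})=e^{\mathrm ik\psi}$, so Green's formula for Lipschitz maps gives
\[
\pi k=\int_\Disk\det\Psi'\;\le\;\pi\bigl(C\Lip(Y)/\mu\bigr)^2. \qedhere
\]
\end{proof}

\paragraph{Step 5: the disk and the rescaling.}
Let $\mu=8Lm$ and $a=4\mu b/\epsilon\ge4\mu$. Define $\widehat X(\varrho e^{\mathrm i\psi})=\varrho\,\Sigma(a,\psi)$ for $0\le\varrho\le1$. Both $\Sigma(a,\psi)$ and its derivative in $\psi$ have norm at most $Ca$, so $\widehat X$ is $Ca$-Lipschitz.

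The numbers $\varrho\alpha(a)$ and $\alpha(\varrho a)$ both lie in $[\varrho a,\varrho a+1]$. Hence $\|\varrho\Sigma(a,\psi)-\Sigma(\varrho a,\psi)\|\le m+4$. By \eqref{eq:loop} and Lemma~\ref{lem:grad},
\[
\bigl|F(\widehat X(\zeta))+a|\zeta|\bigr|\le m+L(m+4)\le\mu .
\]
Since $F\le s$, we also have $F(-\widehat X(1))\le-2a$. Now set
\begin{equation}\label{eq:scale}
f(x)=\frac{\epsilon}{4\mu}\,F\Bigl(\frac{16m}{\epsilon}\,x\Bigr),\qquad X=\frac{\epsilon}{16m}\,\widehat X .
\end{equation}
The gradient of $f$ is that of $F$ divided by $2L$. Thus $c_0\le\|\nabla f\|\le\frac12$ and $\|\nabla^2f\|\le8m/\epsilon\le\lambda$. The map $X$ is $Cb$-Lipschitz, and the last two estimates on $F$ give part 1. For part 2, apply Lemma~\ref{lem:fill} to $16mY/\epsilon$ and use $m\ge\lambda\epsilon/16$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

Write $f=f_{\lambda,\epsilon}$ and $\sigma=\min_{\Ball_R}\|\nabla g\|$. We may assume $\sigma>6\epsilon/R$. Take $X$ from Proposition~\ref{prop:hard} with $b=3\epsilon$. Since $R\ge C\epsilon$, its image lies in $\Ball_{R/2}$.

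We first record a crude bound on $K$. For $p=X(1)$, part 1 of the proposition gives $f(p)+f(-p)-2f(0)\le-8\epsilon$. The same second difference of $g$ is at most $-4\epsilon$. Hence $K\|p\|^2\ge4\epsilon$, and so $K\epsilon\ge c$.

Consider the vector field $V=-\nabla g/\|\nabla g\|^2$ on $\Ball_R$. It has norm at most $1/\sigma$. It is $K/\sigma^2$-Lipschitz, by the identity
\[
\Bigl\|\frac q{\|q\|^2}-\frac{q'}{\|q'\|^2}\Bigr\|=\frac{\|q-q'\|}{\|q\|\,\|q'\|}.
\]
Its flow $\varphi_t$ decreases $g$ at unit rate. Since $3\epsilon/\sigma<R/2$, trajectories starting in $\Ball_{R/2}$ stay inside $\Ball_R$ for $0\le t\le3\epsilon$. Define
\[
Y(\zeta)=\varphi_{3\epsilon(1-|\zeta|)}\bigl(X(\zeta)\bigr).
\]
This map equals $X$ on the unit circle, and
\[
f(Y(\zeta))\le f(X(\zeta))+2\epsilon-3\epsilon(1-|\zeta|)\le-\tfrac34\epsilon .
\]
By Gr\"onwall's inequality,
\[
\Lip(Y)\le C\epsilon\, e^{3K\epsilon/\sigma^2}+\frac{3\epsilon}\sigma\le C\epsilon\, e^{3K\epsilon/\sigma^2},
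\]
where the last step uses $K\epsilon\ge c$. Part 2 of Proposition~\ref{prop:hard} now gives $3K\epsilon/\sigma^2\ge c\lambda\epsilon-C$. Once $\lambda\epsilon$ exceeds a large absolute constant, this implies $\sigma^2\le CK/\lambda$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}\label{app:minimax}

\paragraph{Part 1.} The upper bound follows from \eqref{eq:moreau}. For the lower bound, first suppose that $\lambda\epsilon$ is large enough for Theorem~\ref{thm:smooth}. A faithful envelope of $f_{\lambda,\epsilon}$ has gradient norm at least $c_0-\theta$ on $\Ball_1$. If it is $K$-smooth, the theorem with $R=1$ gives
\[
c_0-\theta\le C\bigl(\sqrt{K/\lambda}+\epsilon\bigr),
\]
so $K\ge c\lambda$. If instead $\lambda\epsilon\le C$, take the convex score $|x_1|$. Every $\epsilon$-approximation satisfies $g(3\epsilon e_1)+g(-3\epsilon e_1)-2g(0)\ge2\epsilon$. Hence $K\ge2/(9\epsilon)\ge c\max\{\lambda,1/\epsilon\}$.

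\paragraph{Part 2.} The lower bound follows from part 1 with the largest allowed $\lambda$. For finiteness, normalize $f(0)=0$, put $\delta=\min\{\epsilon,\theta\}/4$, and let
\[
\Gamma(f)=\{(x,f(x),p):x\in\Ball_1,\ p\in\partial f(x)\}.
\]
If $g$ is a mollification of $f$ at a sufficiently small radius, then $\Gamma(g)$ lies in the $\delta$-neighborhood of $\Gamma(f)$. Otherwise there would be radii tending to zero and violating points $x_i\to x$ with $\nabla g_i(x_i)\to p$. Since $\partial f$ is upper semicontinuous with compact convex values, $p\in\partial f(x)$, which is a contradiction.

The sets $\Gamma(f)$ are compact subsets of $\Ball_1\times[-1,1]\times\Ball_1$, so they form a totally bounded family in the Hausdorff metric. Choose a finite $\delta$-net $\Gamma(f_1),\dots,\Gamma(f_N)$ and mollifications $g_1,\dots,g_N$ as above. For every $f$, some $\Gamma(g_i)$ lies in the $2\delta$-neighborhood of $\Gamma(f)$. This $g_i$ satisfies $|g_i-f|\le4\delta$ on $\Ball_1$ and is an $(\epsilon,\theta)$-faithful envelope of $f$. The largest smoothness constant among $g_1,\dots,g_N$ is the required finite bound. \qed

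\subsection{Proof of Theorem \ref{thm:descent}}\label{app:descent}

\paragraph{Part 1.} Put $r=2\epsilon/\sigma^2$, $N=\lceil2\lambda r\rceil$ and $\rho=r/N\le\frac1{2\lambda}$. By \eqref{eq:moreau}, the map $P_\rho$ moves every point by a distance between $\rho\sigma$ and $\rho$. Since $f^\rho\le f$, it lowers $f$ by at least $\rho\sigma^2/2$. Thus $G(x)=x-P_\rho^N(x)$, with $P_\rho^N$ the $N$-fold composition, is an $(r,\epsilon)$-descent interpretation. Its Lipschitz constant is at most $1+2^N$.

\paragraph{Part 2.} Take $X$ from Proposition~\ref{prop:hard} with $b=4r$. Let $0<\delta\le\epsilon$, and suppose that
\begin{equation}\label{eq:stable}
\|x-x'\|\le\delta\quad\Longrightarrow\quad\|G(x)-G(x')\|\le\epsilon/2 .
\end{equation}
Extend $G\circ X$ to the plane by composing with the nearest-point projection onto $\Disk$. Interpolate its values affinely on an equilateral triangular grid of side $c\delta/r\le\delta/\Lip(X)$. By \eqref{eq:stable}, the interpolant $\widetilde G$ satisfies, on $\Disk$,
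\[
\|\widetilde G\|\le r,\qquad\|\widetilde G-G\circ X\|\le\epsilon/2,\qquad\Lip(\widetilde G)\le C\epsilon r/\delta .
\]
Define $Y(\zeta)=X(\zeta)-\min\{1,2-2|\zeta|\}\,\widetilde G(\zeta)$, which equals $X$ on the unit circle. If $|\zeta|\le\frac12$, the descent property gives
\[
f(Y(\zeta))\le f(X(\zeta))-\epsilon+\epsilon/2\le-\epsilon/4 .
\]
If $|\zeta|\ge\frac12$, then $f(Y(\zeta))\le-2r+\epsilon/4+r\le-\epsilon/4$. Also $\Lip(Y)\le Cr+C\epsilon r/\delta\le C\epsilon r/\delta$. Proposition~\ref{prop:hard} therefore implies
\[
\delta\le Cr\,e^{-c\lambda\epsilon}\le C\epsilon\,(\lambda\epsilon)\,e^{-c\lambda\epsilon}.
\]
For large $\lambda\epsilon$, the right side is less than $\epsilon e^{-c\lambda\epsilon/2}$, with the same $c$. So \eqref{eq:stable} fails for $\delta=\epsilon e^{-c\lambda\epsilon/2}$. \qed

\subsection{Proof of Theorem \ref{thm:relu}}\label{app:relu}

Let $f=f_{\lambda,2\epsilon}$ with $2\lambda\epsilon=2^{\lfloor cd\rfloor}$.

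\paragraph{Step 1: evaluating $f$.}
We claim that $f$ can be evaluated at a dyadic point to within $2^{-p}$ in time polynomial in $d$, $p$, $\log(1/\epsilon)$ and the length of the input. By \eqref{eq:scale}, it suffices to evaluate $F$. Since $F$ is Lipschitz, we may first round $v$ to polynomially many bits.

Suppose $v\in\Omega_0$. Then $v$ is within $\sqrt2\eta$ of some $\kappa(t,w)$ with $t\in[-3,m+2]$. For $j=\lfloor t\rfloor$, the signs of the first $n$ coordinates of block $j\bmod4$ differ from those of $u_j$ in at most $(\sqrt2\eta/0.3)^2n\le c_1n$ places. Decoding all four blocks therefore gives a list of at most four indices that contains $j$.

For an arbitrary $v$, form this list. For each index $j$ on it, search a grid of constant size in the chart $\kappa_j$, with $t\in[j,j+1)\cap[-4,m+4]$. Choose the grid so that its image is $\eta/10$-dense in the image of this part of the chart, and compute distances to within $\eta/10$. If no computed distance is at most $1.7\eta$, then $v\notin\Omega_0$ and $F=s$.

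Otherwise we have found $q_0$ with $\|v-\kappa_j(q_0)\|<2\eta$. By the proof of Lemma~\ref{lem:tube}, the nearest point minimizes a smooth, strongly convex function of three variables on a ball around $q_0$, with bounded condition number. Projected gradient descent finds it with a number of steps linear in the required number of bits. This gives $D$ and $\tau$. The remaining operations in \eqref{eq:F} are arithmetic, a square root and piecewise polynomials, which proves the claim. Since $\|\nabla^2f\|\le\lambda$, finite differences evaluate $\nabla f$ in polynomial time as well.

\paragraph{Step 2: a network that also approximates the gradient.}
We work on the cube $[-4,4]^d$, where $|f|\le d$. Put $\gamma=\epsilon/2$. Let $N$ be the power of two in $(d,2d]$, let $h$ be the largest power of two with $h\le\gamma/(8Nd\lambda)$, and put $\nu=h/(8N)$. Note that $\log(1/h)=O(d+\log(1/\epsilon))$.

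For $0\le i<N$, tile $\R^d$ by cubes of side $h$, shifted by $ih/N$ in every coordinate. Let $\omega_i(x)$ be the distance from $x$ to the cell boundaries of tiling $i$. Each coordinate of $x$ is at distance less than $h/(2N)=4\nu$ from the boundary values of at most one tiling. Since $N>d$, some $i$ has $\omega_i(x)\ge4\nu$.

On each cell of tiling $i$, let $\ell_i$ be the tangent plane of $f$ at the center, with coefficients computed to polynomially many bits. The Taylor error is at most $\lambda dh^2/8\le\gamma\nu/8$. Hence we can ensure
\[
|\ell_i-f|\le\gamma\nu/2,\qquad\|\nabla\ell_i-\nabla f\|\le\gamma
\]
throughout the cell.

The function $\omega_i$ is a minimum of $d$ triangle waves, and each wave is computed exactly by composing $O(\log(1/h))$ tent maps \cite{telgarsky}. There is also a polynomial-size ReLU network $\widehat\ell_i$ with $|\widehat\ell_i|\le2d$ that equals $\ell_i$ wherever $\omega_i\ge\nu$. It is built as follows.
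\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Extract the binary digits of the cell index by successive comparisons with cell boundaries. Implement each comparison by a ramp of width $\nu$, which is exact when $\omega_i\ge\nu$.
\item Simulate, gate by gate, the Boolean circuit from Step 1 that outputs the digits of the coefficients of $\ell_i$.
\item Form $\ell_i(x)$ from these digits. The product of a bit $e$ and a number $t\in[0,1]$ is $(t+e-1)_+$, and the coordinates of $x$ can be rescaled to $[0,1]$.
\item Clip the output to $[-2d,2d]$.
\end{itemize}
Define
\[
\phi_i=\widehat\ell_i-\gamma\,\omega_i+\frac{4d}{\nu}(2\nu-\omega_i)_+,\qquad \widetilde f=\min_{0\le i<N}\phi_i .
\]
If $\omega_i\ge4\nu$, then $\phi_i\le f-3.5\gamma\nu$. If $\nu\le\omega_i\le2\nu$, then $\phi_i\ge f-2.5\gamma\nu$. If $\omega_i<\nu$, then $\phi_i\ge2d-\gamma\nu\ge f$. So the minimum is attained only by indices with $\omega_i>2\nu$, and for these $\phi_i=\ell_i-\gamma\omega_i$ locally.

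Each $\omega_i$ is $1$-Lipschitz and at most $h/2$. The Clarke subdifferential of a finite minimum lies in the convex hull of those of its active terms \cite{clarke}. In the interior of the cube, we conclude that
\begin{equation}\label{eq:net}
|\widetilde f-f|\le\epsilon/2,\qquad\|p-\nabla f(x)\|\le\epsilon\quad\text{for all }p\in\partial\widetilde f(x).
\end{equation}
For small $\epsilon$, these subgradients have norm in $[c_0/2,1]$. Clipping the input to $[-3,3]^d$ makes the network globally $1$-Lipschitz and does not change it near $\Ball_2$.

\paragraph{Step 3: transferring the bounds.}
An $(\epsilon,\theta)$-faithful envelope of $\widetilde f$ is within $2\epsilon$ of $f$ on $\Ball_1$, and its gradient has norm at least $c_0/2-\theta$ there. Theorem~\ref{thm:smooth} with $R=1$ shows that its smoothness constant is at least $c\lambda$. This proves part 1.

By part 1 of Theorem~\ref{thm:descent}, $f$ has a continuous $(r,4\epsilon)$-descent interpretation. By \eqref{eq:net}, it is an $(r,3\epsilon)$-descent interpretation of $\widetilde f$ on $\Ball_1$. Conversely, every $(r,3\epsilon)$-descent interpretation of $\widetilde f$ on $\Ball_1$ is an $(r,2\epsilon)$-descent interpretation of $f$ there. For small $\epsilon$ and large $d$, we have $\Ball_{Cr}\subset\Ball_1$ and $2\epsilon\le r\le\lambda(2\epsilon)^2$. Part 2 of Theorem~\ref{thm:descent}, applied with $2\epsilon$ in place of $\epsilon$, gives the required pair of inputs after decreasing $c$. \qed

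\end{appendices}
\end{document}
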